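# NEVER BEHIND, BARELY AHEAD: WORST-CASE LIMITS OF ONLINE DATA ALLOCATION UNDER A LAG BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online data allocation adjusts the mixture of a multi-task training run while keeping every task within a cumulative lag $\epsilon$ of the uniform mixture. The regret guarantee of Primal-Dual Curvature Matching (PDCM) holds against fixed mixtures that obey a much stricter rule: they must be safe in each round separately. We ask how far this benchmark can be enlarged, and study fixed mixtures that are cumulatively *never behind* on any task. Consider adversarial bounded linear utilities with $n\ge3$ allocation components and $2\le K\le n$ tasks, and suppose some never-behind mixture gains $T/8$ over uniform in $T$ rounds. For $\epsilon\ge1$ and $T/\epsilon$ large in terms of $n$, we prove that the largest gain an online allocator can guarantee is
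$$\epsilon\,(T/\epsilon)^{\Theta(1/(nK))}.$$
With $n=K$ and a constant budget, this is $T^{\Theta(1/K^2)}$. The impossibility half holds even for randomized allocators that see the exact Jacobian before acting. The other half is attained by **Priced Universal Allocation**, a deterministic primal-dual rule that never exceeds the lag budget and needs no Slater or dual-stability condition.

## 1 INTRODUCTION

A multi-task training run must decide how to divide each batch among its data sources. Anonymous (2027) formulate this as an online problem: maximize total improvement, subject to no task falling cumulatively more than $\epsilon$ behind the uniform mixture. Assuming bounded dual variables, they show that their allocator, PDCM, has $O(\sqrt T)$ regret and $O(\sqrt T)$ excess lag.

The constraint in that theorem is cumulative, but its comparator must satisfy the constraint round by round. This excludes a mixture that builds a large lead on a task and later gives part of it back, although such a mixture leaves no task behind at any time. At the other extreme, checking the comparator only at the final round makes sublinear regret impossible (Mannor et al., 2009). That comparator has an unfair advantage, since it can run up a debt that it knows will be repaid.

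We study the benchmark between these two: fixed mixtures whose cumulative lead is nonnegative on every task at every time. Such a mixture never borrows, and an allocator that knew it could safely play it. We show that not knowing it costs almost all of the gain. A polynomial amount nevertheless survives, and we determine the order of its exponent.

We make three contributions.

- **A lower bound.** We construct linear instances on which a never-behind mixture gains $T/8$, while an allocator with lag budget $\epsilon$ gains at most $\epsilon(T/\epsilon)^{O(1/(nK))}$. This requires $n\ge3$, $2\le K\le n$, $\epsilon\ge1$ and large $T/\epsilon$.
- **An allocator with an exponent of the same order.** In this regime, Priced Universal Allocation gains $\epsilon(T/\epsilon)^{\Omega(1/(nK))}$ whenever such a mixture exists. It also handles concave utilities that are revealed after each round.
- **A separation of the three benchmarks**, shown in Table 1.

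**Table 1:** Gain that can be guaranteed on linear instances when the benchmark gains $T/8$, for fixed $n$ and $K$ in the regime above.

| The benchmark is not behind | Lag budget | Guaranteed gain |
|---|---|---|
| within each single round | $O(\sqrt T\log T)$ | $T/8-O(\sqrt T)$ (Sinha & Vaze, 2024) |
| cumulatively, at all times | $\epsilon$ | $\epsilon(T/\epsilon)^{\Theta(1/(nK))}$ (**Theorem 1**) |
| cumulatively, at time $T$ | $\epsilon$ | at most $4\epsilon$ (Proposition 1) |

## 2 BACKGROUND

There are $K$ tasks, $n$ allocation components and $T$ rounds. The theory of PDCM has $n=K$. We separate the two numbers because each contributes its own factor to the exponent. Let $\Delta_n$ be the probability simplex and let $u=\mathbf 1/n$.

In round $t$ the allocator chooses $p_t\in\Delta_n$, and the tasks improve by $U_t(p_t)\in\mathbb R^K$. Define
$$f_t(p)=U_t(p)-U_t(u),\qquad W_t=\sum_{s\le t}f_s(p_s),\qquad S_t(p)=\sum_{s\le t}f_s(p).$$
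The vectors $W_t$ and $S_t(p)$ are the *leads* of the allocator and of the fixed mixture $p$. Their *gains* are $\mathbf 1^\top W_T$ and $\mathbf 1^\top S_T(p)$.

A *linear instance* is a sequence $U_t(p)=G_tp$, fixed in advance, with
$$\|G_t\|_1:=\max_j\sum_k|[G_t]_{kj}|\le1 .$$
This is the bounded-Jacobian assumption of Anonymous (2027), and it implies $|f_{t,k}|\le2$. The allocator knows $T$ and $\epsilon$, may randomize, and observes $G_t$ after round $t$.

An allocator is *$\epsilon$-safe* if $\mathbb E W_{t,k}\ge-\epsilon$ for all $t$ and $k$ on every linear instance. Requiring this only at $t=T$ is equivalent, because any instance may continue with zero matrices.

The *never-behind* mixtures with tolerance $\kappa\ge0$ are
$$\mathcal N_T(\kappa)=\{p\in\Delta_n:\ S_{t,k}(p)\ge-\kappa\ \text{ for all } t\le T,\ k\le K\}.$$
On linear instances, the comparator set $\mathcal P_T$ of PDCM requires $f_{t,k}(p)\ge-\epsilon/T$ in every round, so $\mathcal P_T\subseteq\mathcal N_T(\epsilon)$. Let $\mathrm{OPT}$ be the largest gain of a mixture in $\mathcal N_T(0)$. We study
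$$\mathcal G_{n,K}(T,\epsilon)=\sup_{\epsilon\text{-safe allocators}}\ \ \inf_{\text{linear instances with }\mathrm{OPT}\ge T/8}\ \mathbb E\,\mathbf 1^\top W_T .$$

## 3 THE GAIN AGAINST NEVER-BEHIND MIXTURES

**Theorem 1 (Optimal order of the exponent).** *For every $n\ge3$ there is $C_n$ such that, whenever $2\le K\le n$, $\epsilon\ge1$ and $T/\epsilon\ge C_n$,*
$$\epsilon\left(\frac T\epsilon\right)^{\frac1{32nK}}\ \le\ \mathcal G_{n,K}(T,\epsilon)\ \le\ \epsilon\left(\frac T\epsilon\right)^{\min\left\{\frac{262}{nK},\,\frac9{10}\right\}} .$$
*The same bounds hold if $\mathrm{OPT}$ is defined using $\mathcal N_T(\kappa)$, for any $0\le\kappa\le\sqrt{\epsilon T}$.*

In particular, the theorem covers $\kappa=\epsilon$, where the benchmark and the allocator obey the same rule. We state its two halves next. All proofs are in Appendix A.

### 3.1 Lower Bound

Set
$$P=(n+11)(n+12),\qquad F=\frac{40(n-2)}{K-1},\qquad \beta=\frac{182+F}{P+F}<1. \tag{1}$$

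**Theorem 2 (Limit on safe gain).** *Let $n\ge3$ and $K\ge2$. There is $C=C(n,K)$ such that the following holds for $\epsilon\ge1$ and $T/\epsilon\ge C$. For every $\epsilon$-safe allocator, even one that sees $G_t$ before choosing $p_t$, there is a linear instance with $\mathrm{OPT}\ge T/8$ and*
$$\mathbb E\,\mathbf 1^\top W_T\le C\,\epsilon\,(T/\epsilon)^{\beta}\log(T/\epsilon).$$
*The matrix $G_t$ changes at most $n\log_2(T/\epsilon)$ times in this instance.*

**Remark.** If $\epsilon=o(T)$, the right side is $o(T)$. Thus an allocator that guarantees sublinear lag has worst-case regret at least $T/8-o(T)$ against never-behind mixtures, and cannot secure any constant fraction of their gain. Better estimation of the current Jacobian cannot help, since the allocator is given it in advance.

### 3.2 Priced Universal Allocation

The positive result holds in a wider model.

**Assumption 1 (Bounded concave leads).** *Each $f_{t,k}:\Delta_n\to[-2,2]$ is continuous and concave, with $f_{t,k}(u)=0$. It may depend on $p_1,\dots,p_t$ and is revealed after round $t$.*

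Fix the parameters
$$d=n-1,\qquad q=2d,\qquad r=4q^2,\qquad \tau=\sqrt{\epsilon T}.$$
The allocator tracks its own slack, a padded lead for each mixture, and a set of surviving mixtures:
$$w_t=W_t+\epsilon\mathbf 1,\qquad H_t(p)=S_t(p)+5\tau\mathbf 1,\qquad \mathcal C_t=\mathcal N_t(3\tau).$$
Let $\sigma$ be the uniform probability measure on $\Delta_n$. For task prices $\lambda\in(0,\infty)^K$, define
$$\Psi_t(\lambda)=r\sum_{k}\log\lambda_k-\langle\lambda,w_t\rangle+\log\int_{\mathcal C_t}\langle\lambda,H_t(p)\rangle^q\,d\sigma(p). \tag{2}$$
Maximizing $\Psi_t$ finds prices at which the survivors are rich compared with the allocator. The logarithmic term keeps these prices stable. The allocator then moves from $u$ toward the survivors that are richest at those prices.

> **Algorithm 1: Priced Universal Allocation (PUA)**
>
> **Require:** $n$, $K$, $T$, $\epsilon$.
>
> **for** $t=0,\dots,T-1$ **do**
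>
> 1. If $\mathbf 1^\top w_t>K\tau$, play $u$ in all remaining rounds. ▷ *Keep the gain.*
> 2. Choose $\lambda_t\in\arg\max\Psi_t$ and set $M_t(p)=\langle\lambda_t,H_t(p)\rangle$. ▷ *Dual step.*
> 3. Let $\mu_t$ be the probability measure on $\mathcal C_t$ with $d\mu_t\propto M_t^q\,d\sigma$.
> 4. Play $p_{t+1}=u+q\,\mathbb E_{p\sim\mu_t}\big[(p-u)/M_t(p)\big]$ and observe $f_{t+1}$. ▷ *Primal step.*
>
> **end for**

**Theorem 3 (Safety and gain of PUA).** *Let $n\ge3$, $K\ge2$ and $1\le\epsilon\le T$. Under Assumption 1, PUA is well defined and $W_{t,k}>-\epsilon$ for all $t$ and $k$. If some $p^\star\in\mathcal N_T(\tau)$ has gain $\Gamma>0$, then*
$$\mathbf 1^\top W_T\ \ge\ K\epsilon\left[e^{-1/K}\left(\Big(\frac{\Gamma}{5KT}\Big)^4\,\frac T\epsilon\right)^{\alpha}-1\right],\qquad \alpha=\frac1{32K(n-1)+4}. \tag{3}$$

**Remark.** Suppose the utilities are concave and, as in PDCM, only $G_t=\nabla U_t(p_t)$ is observed, with $\|G_t\|_1\le1$. Run PUA on the functions $G_t(p-u)$. Concavity gives $U_t(p_t)-U_t(u)\ge G_t(p_t-u)$, so the true lead dominates the linearized one. The lag constraint then holds with no $O(\sqrt T)$ excess. Equation (3) also holds, with $\mathcal N_T(\tau)$ and $\Gamma$ computed from the linearized functions.

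### 3.3 Checking the Benchmark Only at the End

The polynomial gain in Theorem 3 depends on the benchmark being safe at all times. The following adaptation of the argument of Mannor et al. (2009) shows this.

**Proposition 1.** *Let $n\ge3$ and $K\ge2$, and let $T$ be even. There is a linear instance on which some mixture $p$ has $S_T(p)\ge0$ and gain $T/8$, while every $\epsilon$-safe allocator has expected gain at most $4\epsilon$.*

## 4 HARD INSTANCES

The instances behind Theorem 2 treat leads on different tasks as currencies. They offer only fair exchanges at prices that form a martingale, so the allocator's expected wealth cannot grow. A fixed mixture chosen in hindsight is on the favorable side of every price move.

**Coordinates.** With $x=p-u$, define the linear forms
$$z_0=2x_n,\qquad z_j=-2nx_j-2x_n\quad(1\le j\le n-2).$$
For $y\in[0,1]^{n-2}$, the mixture
$$p(y)=\Big(\frac{1-y_1}{2n},\ \dots,\ \frac{1-y_{n-2}}{2n},\ \frac{y_1+\dots+y_{n-2}}{2n},\ \frac12+\frac1n\Big)$$
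has $z_0=1$ and $z_j=y_j$. Every mixture has $z_0\le2$.

**Blocks.** A *block* with transfer $B\in\mathbb R^{K\times n}$ and length $L$ consists of $L$ rounds with $G_t=B/L$. It is admissible if $\|B\|_1\le L$. We specify $B$ by writing $Bx$, using the unit vectors $e_k\in\mathbb R^K$.

During a block, the allocator's lead changes by $B(\bar p-u)$, where $\bar p$ is its average action. The lead of a fixed mixture moves along a line segment, so it is nonnegative throughout the block if it is nonnegative at both ends.

**Scale.** Let $\nu$ be the largest positive integer with
$$260\,n^2P\,\nu\,4^{\nu(P+F)}\le T/\epsilon. \tag{4}$$
All blocks except the last have length $L=\lceil 64n\epsilon\,4^{\nu(P+F)}\rceil$.

**Opening.** The first block has transfer $\epsilon z_0e_1$. The construction then maintains prices $\lambda$, a box $Q=\prod_j[a_j,a_j+\theta_j]$ and a value $v$. Initially $\lambda=\mathbf 1$, $Q=[0,1]^{n-2}$ and $v=\epsilon$.

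**One step.** A step on coordinate $j$ with parameter $\delta\in(0,1/2]$ proceeds as follows.

1. *Check.* If $\mathbf 1^\top\lambda>2K$, abort and set all remaining $G_t$ to zero.
2. *Split.* Let $k$ and $l$ be two tasks with the highest prices, and put
$$\phi=\frac{z_j-a_jz_0}{\theta_j},\qquad A=\frac{v\phi}{\lambda_k}e_k+\frac{v(z_0-\phi)}{\lambda_l}e_l .$$
Run a block with transfer $A-(v/\lambda_1)z_0e_1$.
3. *Reprice.* Draw an independent uniform sign $\omega$. Set $\lambda'_k=(1+\omega\delta)\lambda_k$ and $\lambda'_l=(1-\omega\delta)\lambda_l$, and leave the other prices unchanged.
4. *Merge.* Run a block with transfer
$$\frac v{\lambda'_1}\big[(1+\omega\delta)\phi+(1-\omega\delta)(z_0-\phi)\big]e_1-A .$$
5. *Update.* Replace the $j$th side of $Q$ by its top quarter if $\omega=1$, and by its bottom quarter otherwise. Replace $\lambda$ by $\lambda'$ and $v$ by $(1+\delta/2)v$.

**Schedule.** For $i=n+10,n+9,\dots,13$, stage $i$ performs $m_i$ steps on coordinate $i-12$ with parameter $\delta_i$, where
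$$m_i=\nu\,i(i+1),\qquad \delta_i=2\big(4^{2/i}-1\big).$$

**Closing.** If there was no abort, the remaining rounds form one block with transfer
$$z_0\Big(\frac T8e_2-\frac v{\lambda_1}e_1\Big).$$

**Intuition for the exponent.** Each coordinate supports about $\log(T/\epsilon)$ steps before its side of the box becomes too thin to use. To multiply $v$ by nearly $T/\epsilon$ using $n$ coordinates, we therefore need $\delta\approx1/n$. Each step also multiplies the product of the prices by $1-\delta^2$, for a total loss of $(T/\epsilon)^{\Theta(1/n)}$ shared among $K$ tasks. Lower prices require larger transfers, and hence more rounds. This accounts for the factor $(T/\epsilon)^{\Theta(1/(nK))}$.

## 5 RELATED WORK

**Online optimization with long-term constraints.** Against round-wise feasible comparators, Sinha & Vaze (2024) obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ violation without assuming bounded multipliers. Yu et al. (2026) extend such guarantees to stochastic constraints. Mannor et al. (2009) rule out sublinear regret against comparators that are feasible only in total. Known intermediate benchmarks require feasibility on short windows (Liakopoulos et al., 2019) or spending close to an even pace (Braverman et al., 2025). Both restrict how long savings may be held. A never-behind mixture may hold its savings for the whole run.

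**Competitive ratios under budgets.** When resources can only be consumed, the optimal ratio against a fixed distribution is logarithmic in $T$ (Immorlica et al., 2022; Kesselheim & Singla, 2020). With signed consumption, Castiglioni et al. (2022) secure a fraction of the optimum that vanishes with the Slater margin. The closest positive result we know is that of Bernasconi et al. (2024) for replenishable knapsacks, which allows bandit feedback and an unconstrained benchmark. With budget $\epsilon$ and no guaranteed replenishment, its fraction is $\epsilon/T$, corresponding to a gain of order $\epsilon$. For never-behind benchmarks and full feedback, Theorem 3 improves this by a power of $T/\epsilon$, and Theorem 2 shows that the power has the optimal order in both $n$ and $K$.

**Baselines and portfolios.** For a single objective, constant regret to a baseline is compatible with $\tilde O(\sqrt T)$ regret to the best expert (Even-Dar et al., 2008). PUA takes wealth-weighted averaging from Cover (1991), and its analysis uses the shrunken-simplex volume argument of Blum & Kalai (1999). Bounding a trader's wealth through martingale prices is the classical no-arbitrage argument (Harrison & Pliska, 1981), and Braverman et al. (2025) also use a random walk in a lower bound. Our additions are the potential (2) and the split-and-merge schedule.

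## 6 CONCLUSION

On adversarial linear instances, no allocator that guarantees sublinear lag can extend the regret bound of PDCM to never-behind mixtures. In the regime of Theorem 1, what can be guaranteed is a gain of $\epsilon(T/\epsilon)^{\Theta(1/(nK))}$. These are worst-case statements for very long horizons, and they do not bear on the empirical performance of PDCM. We determine the exponent only up to an absolute constant factor, and we make no claim about the running time of PUA. The exact exponent remains open.

## A THEORY

### A.1 Analysis of the hard instances

Assume $T/\epsilon$ is large enough that $\nu$ exists.

**Lemma 1 (Values and prices).** *We have $\delta_i<1/2$ for all $i\ge13$. At the start of any step on coordinate $j$, $v/\theta_j\le\epsilon4^{\nu P}$. Without an abort, the final value is $v^\star=\epsilon4^{\nu(P-182)}$. All prices are always at least $\underline\lambda=4^{-\nu F}/8$. The abort probability is at most $1/2$.*

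*Proof.* The function $i\mapsto2i(4^{2/i}-1)$ is decreasing and is below $6.2$ at $i=13$. Hence $\delta_i\le6.2/i<1/2$.

Stage $i$ multiplies $v$ by $4^{2m_i/i}=4^{m_{i+1}-m_i}$, where we extend the formula for $m_i$ to $m_{n+11}=\nu P$. The value at the end of stage $i$ is therefore $\epsilon4^{\nu P-m_i}$. During that stage $\theta_j\ge4^{-m_i}$. Since $m_{13}=182\nu$, both claims about $v$ follow.

Each step multiplies $\prod_k\lambda_k$ by $1-\delta_i^2$. Using $-\log(1-\delta^2)\le\frac43\delta^2$ for $\delta\le1/2$,
$$-m_i\log(1-\delta_i^2)\le\nu\cdot\tfrac{14}{13}\cdot\tfrac43\cdot6.2^2\le40\nu\log4 .$$
There are $n-2$ stages, so the product of the prices is always at least $4^{-40\nu(n-2)}$.

When a step passes its check, the highest price is at most $2K\le4^{K-1}$. The second highest is then at least
$$\big(4^{-40\nu(n-2)}/(2K)\big)^{1/(K-1)}\ge4^{-\nu F}/4 .$$
Only these two prices change, and each keeps at least half its size. By induction, all prices stay at least $\underline\lambda$.

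Finally, $\mathbf 1^\top\lambda$, stopped at an abort, is a nonnegative martingale with mean $K$. Markov's inequality bounds the abort probability by $1/2$. □

**Lemma 2 (Validity).** *Every sign sequence produces a linear instance with $T$ rounds. If there is no abort, then $\mathrm{OPT}\ge T/8$.*

*Proof.* Since $0\le a_j\le a_j+\theta_j\le1$ and $n\ge3$, each of the forms $z_0$, $\phi$ and $z_0-\phi$ has coefficients of magnitude at most $2n/\theta_j$. A split or merge transfer thus has norm at most
$$4\cdot\frac{v}{\underline\lambda}\cdot\frac{2n}{\theta_j}\le64n\epsilon\,4^{\nu(P+F)}\le L .$$
The opening transfer has norm $2\epsilon\le L$.

There are at most $1+2(n-2)\nu P\le2n\nu P$ blocks before the closing block. Because $\epsilon\ge1$, we have $L\le65n\epsilon4^{\nu(P+F)}$. By (4), these blocks use at most $T/2$ rounds. Equation (4) also gives
$$v^\star/\underline\lambda\le8\epsilon\,4^{\nu(P+F)}\le T/8. \tag{5}$$
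The closing transfer has norm at most $2(T/8+T/8)=T/2$, so it is admissible too.

We claim that after the opening and after each step, every $p(y)$ with $y\in Q$ has never been behind, and its lead has the form $(v/\lambda_1)e_1+\rho$ with $\rho\ge0$. This holds after the opening.

In a step, such a mixture has $z_0=1$ and $\phi\in[0,1]$. Its lead after the split is $\rho+A\ge0$. Its lead after the merge is
$$\rho+\frac v{\lambda_1'}\big[1+\omega\delta(2\phi-1)\big]e_1\ge0 .$$
On the retained quarter, $\omega(2\phi-1)\ge1/2$, so the bracket is at least $1+\delta/2$. This proves the claim.

For $y$ in the final box, the closing block changes the lead to $\rho+(T/8)e_2\ge0$. So $p(y)\in\mathcal N_T(0)$, and its gain is at least $T/8$. □

*Proof of Theorem 2.* Replace each action of the allocator by its expectation over the allocator's own randomness. By linearity, this preserves expected leads. We may therefore assume that $p_t$ is a deterministic function of $G_1,\dots,G_t$, and that $w_t=W_t+\epsilon\mathbf 1\ge0$ on every instance.

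Let $V=\langle\lambda,w\rangle$ be the allocator's slack valued at the current prices. After the opening, $V\le(K+2)\epsilon$, because $z_0\le2$.

A split transfer is orthogonal to $\lambda$ for every $x$, and a merge transfer is orthogonal to $\lambda'$. These blocks leave $V$ unchanged. Repricing changes $V$ by
$$\omega\delta(\lambda_kw_k-\lambda_lw_l).$$
This has conditional mean zero, since no matrix up to the end of the split depends on $\omega$.

Thus $V$, stopped at an abort or just before the closing block, is a nonnegative martingale. By Lemma 1, some sign sequence has no abort and reaches the closing block with $V\le2(K+2)\epsilon$. Fix that instance. It has $\mathrm{OPT}\ge T/8$ by Lemma 2.

Let $w$ be the slack before the closing block, let $h=v^\star/\lambda_1$, and let $\bar z_0$ be the allocator's average of $z_0$ in that block. Safety on task 1 gives $\bar z_0\le w_1/h$. By (5), $h\le T/8$ and $1\le T\lambda_k/(8v^\star)$ for every $k$. Hence
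$$\mathbf 1^\top w_T=\mathbf 1^\top w+\Big(\frac T8-h\Big)\bar z_0\ \le\ \sum_{k\ne1}w_k+\frac{T}{8h}w_1\ \le\ \frac{T}{8v^\star}V .$$
It follows that
$$\mathbf 1^\top W_T\le KT\,4^{-\nu(P-182)}=KT\big(4^{\nu(P+F)}\big)^{-(1-\beta)} .$$

By (4), $\nu P\le\log_4(T/\epsilon)$. Together with the maximality of $\nu$, this gives
$$4^{\nu(P+F)}\ge c(n,K)\,\frac{T/\epsilon}{\log(T/\epsilon)}$$
for some $c(n,K)>0$. Substituting proves the stated bound. The matrix changes at most $2n\nu P\le n\log_2(T/\epsilon)$ times. □

### A.2 Analysis of PUA

Throughout this subsection, $q\ge4$, $\tau\ge1$ and $\theta:=\tau/T\le1$. On $\mathcal C_t$ we have $H_{t,k}\ge2\tau$.

**Lemma 3 (Many survivors).** *Let $p^\star\in\mathcal N_t(\tau)$ and $\Gamma=\mathbf 1^\top S_t(p^\star)$. Then $\mathcal C_t$ contains a set of measure $\theta^d$ on which $\mathbf 1^\top H_t\ge\Gamma$. In particular, taking $p^\star=u$ shows that $\sigma(\mathcal C_t)>0$.*

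*Proof.* The set $(1-\theta)p^\star+\theta\Delta_n$ has measure $\theta^d$. For $p$ in this set and $s\le t$, concavity gives
$$S_{s,k}(p)\ge(1-\theta)S_{s,k}(p^\star)-2\theta T\ge-3\tau .$$
So the set lies in $\mathcal C_t$. Summing the first inequality over $k$ at $s=t$ gives $\mathbf 1^\top H_t(p)\ge(1-\theta)\Gamma+3K\tau$. This is at least $\Gamma$, because $\theta\Gamma\le2K\tau$. □

**Lemma 4 (One-round drift).** *Suppose $w_t>0$ coordinatewise and $\mathbf 1^\top w_t\le K\tau$. Then $\lambda_t$ exists, $p_{t+1}\in\Delta_n$, and*
$$\sup\Psi_{t+1}\le\max\Psi_t+4q^2/\tau^2. \tag{6}$$
*Moreover, $w_{t+1}>0$ coordinatewise.*

*Proof.* The function $\Psi_t$ is smooth, and it tends to $-\infty$ at the boundary of the orthant and at infinity. So a maximizer exists. Write $M=M_t$, and write $\mathbb E$ for expectation under $\mu_t$. Put $\pi_k(p)=\lambda_{t,k}H_{t,k}(p)/M(p)$, so that $\pi(p)$ is a probability vector. Stationarity gives
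$$\lambda_{t,k}w_{t,k}=r+q\,\mathbb E\pi_k. \tag{7}$$

Some task has $w_{t,k}\le\tau$, and hence $\lambda_{t,k}\ge r/\tau$. Therefore $M\ge2r\ge q$ on $\mathcal C_t$. The point $p_{t+1}$ is the mean of the probability measure that puts weight $(q/M)\,d\mu_t$ on $\mathcal C_t$ and the remaining mass on $u$. So $p_{t+1}\in\Delta_n$, and Jensen's inequality gives
$$f_{t+1,k}(p_{t+1})\ge q\,\mathbb E[f_{t+1,k}/M]. \tag{8}$$

Take any $\lambda\in(0,\infty)^K$ and write $\lambda_k=Z_k\lambda_{t,k}$. On $\mathcal C_t$, define
$$Y=\frac{\langle\lambda,H_{t+1}\rangle}{M}=\sum_kZ_k\pi_k(1+\xi_k),\qquad \xi_k=\frac{f_{t+1,k}}{H_{t,k}} .$$
Here $|\xi_k|\le1/\tau\le1$, so $Y\ge0$. Equations (7) and (8) imply
$$\langle\lambda_t,w_t\rangle=rK+q,\qquad \langle\lambda,w_{t+1}\rangle\ge r\sum_kZ_k+q\,\mathbb EY .$$
Let $\psi(z)=z-1-\log z\ge0$. Using $\mathcal C_{t+1}\subseteq\mathcal C_t$ and then $Y^q\le e^{q(Y-1)}$, we obtain
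$$
\begin{aligned}
\Psi_{t+1}(\lambda)-\Psi_t(\lambda_t)&\le-r\sum_k\psi(Z_k)+\log\mathbb EY^q-q(\mathbb EY-1)\\
&\le-r\sum_k\psi(Z_k)+\log\mathbb Ee^{q(Y-\mathbb EY)}.
\end{aligned}\tag{9}
$$
Let $D=\max_k|Z_k-1|$. There are two cases.

*Case $D\le1$.* Then $|Y-1|\le D+2/\tau$. Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^{q(Y-\mathbb EY)}\le q^2b^2/8$ when $Y$ lies in an interval of length $b$. The last term of (9) is thus at most
$$\tfrac12q^2(D+2/\tau)^2\le q^2D^2+4q^2/\tau^2 .$$
On $(0,2]$ we have $\psi(z)\ge(z-1)^2/4$, so $r\sum_k\psi(Z_k)\ge q^2D^2$. Hence (9) is at most $4q^2/\tau^2$.

*Case $D>1$.* Since all $Z_k$ are positive, $\max_kZ_k=1+D$. Then $0\le Y\le2(1+D)\le4D$, so the last term of (9) is at most $4qD\le q^2D$. Convexity gives $\psi(1+D)\ge D\psi(2)\ge D/4$, so $r\sum_k\psi(Z_k)\ge q^2D$. Hence (9) is nonpositive.

This proves (6). If some $w_{t+1,k}$ were nonpositive, sending $\lambda_k\to\infty$ with the other prices fixed would give $\Psi_{t+1}\to\infty$, since $\sigma(\mathcal C_{t+1})>0$. That contradicts (6). □

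*Proof of Theorem 3.* We start from $w_0=\epsilon\mathbf 1>0$. By Lemma 4, the algorithm is well defined and $w_t>0$ until line 1 is triggered. After that, $w_t$ is constant. This proves safety.

If line 1 is triggered, then $\mathbf 1^\top w_T/(K\epsilon)>\sqrt{T/\epsilon}$. This implies (3), because $\Gamma\le2KT$ and $\alpha\le1/2$.

Otherwise, Lemma 4 applies in every round. Since $T/\tau^2=1/\epsilon\le1$,
$$\max\Psi_T\le\max\Psi_0+4q^2. \tag{10}$$
Let $R=rK+q=16d^2K+2d$. For a fixed value of $\mathbf 1^\top\lambda$, the function $\Psi_0$ is largest at equal prices. Optimizing the common price gives
$$\max\Psi_0=R\log\frac R{K\epsilon}-R+q\log(5K\tau).$$
Evaluating $\Psi_T$ at $\lambda=(R/\mathbf 1^\top w_T)\mathbf 1$ and applying Lemma 3 gives
$$\max\Psi_T\ge R\log\frac R{\mathbf 1^\top w_T}-R+q\log\Gamma+d\log\frac\tau T .$$
Substituting both into (10), and using $q=2d$ and $\tau=\sqrt{\epsilon T}$,
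$$
\begin{aligned}
R\log\frac{\mathbf 1^\top w_T}{K\epsilon}&\ge2d\log\frac\Gamma{5K\tau}+d\log\frac\tau T-16d^2\\
&=\frac d2\log\left(\Big(\frac\Gamma{5KT}\Big)^4\frac T\epsilon\right)-16d^2 .
\end{aligned}
$$
Finally, $d/(2R)=\alpha$, $16d^2/R\le1/K$ and $\mathbf 1^\top W_T=\mathbf 1^\top w_T-K\epsilon$. This proves (3). □

### A.3 Remaining proofs

*Proof of Theorem 1.* Linear instances satisfy Assumption 1, and $\mathcal N_T(0)\subseteq\mathcal N_T(\kappa)\subseteq\mathcal N_T(\tau)$. So Theorems 2 and 3 apply for each stated $\kappa$.

Theorem 3 with $\Gamma\ge T/8$ gives the left inequality for large $T/\epsilon$, because $\alpha>1/(32nK)$.

For the right inequality, $2\le K\le n$ and $P>n^2$ give
$$\beta<\frac{182}{n^2}+\frac{40}{n(K-1)}\le\frac{262}{nK}.$$
Also, $\beta$ increases with $F$, and $F\le40(n-2)$. For $n\ge3$ this gives
$$\beta\le\frac{40n+102}{n^2+63n+52}<\frac9{10}.$$
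Both bounds on $\beta$ are strict, so they absorb the constant and the logarithm in Theorem 2 when $T/\epsilon$ is large. Since $K\le n$, the threshold can be chosen to depend on $n$ alone. □

*Proof of Proposition 1.* Use two blocks of length $T/2$, with transfers
$$\tfrac T{16}z_0(e_1-e_2)\qquad\text{and}\qquad\tfrac T{16}z_0(3e_2-e_1).$$
Their norms are $T/4$ and $T/2$, so both are admissible. Every $p(y)$ ends with lead $(T/8)e_2$.

Let $a$ and $b$ be $T/16$ times the allocator's expected average of $z_0$ in the first and second block. Safety on task 2 at time $T/2$ gives $a\le\epsilon$. Safety on task 1 at time $T$ gives $b\le a+\epsilon$. The expected gain is $2b\le4\epsilon$. □
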